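# On balanced pseudo-priors for the sampling of finite mixture models

Claude

*Autonomous unpublished manuscript*

### A common improvement of the Gibbs and Carlin & Chib updates

**Abstract.** The Gibbs sampler and Carlin & Chib's pseudo-prior method fail on different mixture models, and the latter has to be tuned. Given a finite-dimensional linear space of functions, we construct one data-augmentation update, the *balanced Carlin & Chib-type* (BCC) update. For every mixture with finitely many components it dominates, in the covariance ordering, both the Gibbs update and every Carlin & Chib update with pseudo-priors in that space. For conditionally independent groups of latent variables it also dominates all group-by-group combinations of these updates.

The gain can be large. In a hierarchical model whose conditional priors belong to the space, suppose that the likelihood of a group lies within a factor $1\pm\eta$ of a constant. With exact refreshment, the model index then mixes at least as well as if that group were integrated out with probability $1-\eta^2$. For two models with atomless priors and $\eta\le1/2$, we determine, up to universal constants in the prefactor and the exponent, the best worst-case spectral gap of any exact sampler with a given budget of at least twelve likelihood evaluations per group. The BCC sampler attains it, while all accept–reject moves with likelihood-free proposals can be exponentially slower.

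## 1 Introduction

Bayesian model choice and hierarchical modelling both lead to *mixture models*, by which we mean joint distributions of an index $M$ and a latent variable $Z$. The main difficulty for a Markov chain Monte Carlo (MCMC) algorithm is to move the index. The *Gibbs sampler* does so while keeping $Z$ fixed. *Carlin & Chib's pseudo-prior method* [3] instead draws a candidate value of $Z$ for each competing index. Douc, Maire and Olsson [6] adapted this method to mixtures, introduced a *frozen* version with no within-model step, and compared it with the Metropolised version. Their comparison with the Gibbs sampler is proved for ideal pseudo-priors and is otherwise numerical.

No general ordering of the two methods exists. Let the data depend on $Z$ only, and use the conditional priors of $Z$ as pseudo-priors. If these have disjoint supports and the likelihood is flat, the pseudo-prior method gives independent indices and the Gibbs sampler never moves. If they coincide and the likelihood is peaked, the Gibbs sampler gives independent indices and the pseudo-prior method can be arbitrarily slow.

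This is an instance of the dilemma between *centred* and *non-centred* parametrisations [13]. The known remedies alternate between two updates [19], choose between them at random [17], or select a parametrisation for each group of latent variables, either by Gaussian calculations [20] or by optimisation [7]. Another approach attaches an ensemble of auxiliary draws to the latent variable [1, 4, 11] and approaches the collapsed sampler as the ensemble grows.

We show that a suitable finite ensemble removes the dilemma. It is a random quadrature rule with positive weights that is unbiased for all functions and exact on a prescribed linear space $\mathcal F$. The resulting BCC sampler has the following properties.

- It dominates simultaneously the Gibbs update, all Carlin & Chib updates with pseudo-priors in $\mathcal F$, and all their group-by-group combinations (Theorem 2). For $n$ models it uses $n\dim\mathcal F$ points per group, and ensembles of this kind cannot in general be smaller (Theorem 3).
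- It acts as a partial collapse of every group whose likelihood is bounded above and below (Theorem 5). This needs no more likelihood evaluations than Carlin & Chib's update.
- For two models and bounded likelihoods it is minimax optimal, up to constants, among *all* exact samplers (Theorem 8). Reparametrisations chosen without reference to the likelihood are not (Theorem 9).

The construction combines Hall's two-point decomposition of a centred law [8] with a randomised Carathéodory reduction, as used in balanced survey sampling [5]. Decompositions of this kind are classical in moment problems [18]. Competing with several proposals at once has an asymptotic precedent in importance sampling [12]. The tensorised comparison with an erasure channel is borrowed from information theory [15], and a quadratic cost bound resembling ours is known for minibatch Metropolis–Hastings [21]. What is new, to our knowledge, is the sampler together with its ordering and optimality properties.

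Section 2 fixes the notation and the model, and Section 3 describes the algorithms. Section 4 contains the results and their proofs. Section 5 works out an example with censored data.

## 2 Preliminaries

### 2.1 Notation

We write $\mu(f)=\int f\,d\mu$, denote by $f\mu$ the measure with density $f$ with respect to $\mu$, and identify probability densities with the corresponding measures. For a kernel $P$ with invariant distribution $\pi$, let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\pi)$ and set
$$
\mathcal E_P(f)=\langle f,f-Pf\rangle,\qquad \operatorname{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\operatorname{Var}_\pi(f)}.
$$
The asymptotic variance of the stationary sample path averages of $f$ is denoted by $v(f,P)$.

### 2.2 Mixture models

Let $\mathsf Z$ be a standard Borel space with a $\sigma$-finite measure $\nu$. The target is the law of $(M,Z)$ on $\{1,\dots,n\}\times\mathsf Z^N$, $n\ge2$, with density
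$$
\pi(m,z)\propto\alpha_m\prod_{i=1}^N g_{mi}(z_i),\tag{1}
$$
where $\alpha_m>0$, $g_{mi}\ge0$ and $0<\nu(g_{mi})<\infty$. We call $i$ a *group*. The space $(\mathsf Z,\nu)$ may depend on the group, although we suppress this. The marginal probability of $M=m$ is $p_m$.

For $N=1$, (1) is an arbitrary finite mixture. We call the model *hierarchical* if $g_{mi}=L_i\rho_{mi}$, where $\rho_{mi}$ is the prior density of $Z_i$ given $M=m$ and $L_i$ is the likelihood of group $i$.

## 3 Markov chain Monte Carlo methods based on balanced pools

Each algorithm below ends with a *refreshment* step, given by a $\pi$-reversible kernel $Q$ that leaves the index unchanged. The algorithm is *frozen* if $Q$ is the identity, and *exactly refreshed* if $Q$ draws $Z$ from $\pi(dz\mid m)$.

We first describe the competitors. Fix a set $I$ of groups and, for $i\in I$, pseudo-prior densities $\psi_{1i},\dots,\psi_{ni}$.

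> **Algorithm 1** (Gibbs/CC-type sampler). Given $(m,z)$:
>
> (i) for $i\in I$, set $u_{mi}=z_i$ and draw $u_{ji}\sim\psi_{ji}$ independently for $j\ne m$;
>
> (ii) draw $m'$ with probability proportional to
> $$\alpha_{m'}\prod_{i\notin I}g_{m'i}(z_i)\prod_{i\in I}\Big(g_{m'i}(u_{m'i})\prod_{j\ne m'}\psi_{ji}(u_{ji})\Big);$$
>
> (iii) set $z_i'=u_{m'i}$ for $i\in I$ and $z_i'=z_i$ otherwise;
>
> (iv) apply $Q$ to $(m',z')$.

For $I=\emptyset$ this is the Gibbs or Metropolis-within-Gibbs sampler. When $I$ contains all groups it is, depending on $Q$, the CC, MCC or FCC sampler of [6].

Now let $\mathcal F$ be a linear space of $\nu$-integrable functions that has dimension $r<\infty$ and contains a strictly positive function. The span of finitely many densities qualifies once the set where all of them vanish is removed.

**Definition.** A *pool* is a random, finitely supported, nonnegative measure $\xi$ on $\mathsf Z$ whose law $\Lambda$ satisfies $\int\xi\,\Lambda(d\xi)=\nu$. It is *balanced on $\mathcal F$* if, almost surely, $\xi(f)=\nu(f)$ for all $f\in\mathcal F$.

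The *Palm kernel* $G$ of a pool is defined by the disintegration
$$
\nu(dz)\,G(z,d\xi)=\Lambda(d\xi)\,\xi(dz).\tag{2}
$$
It generates a pool having $z$ among its atoms. By Lemma 4 below, there is always a balanced pool with at most $r$ atoms. For each group we fix a space $\mathcal F_i$ of dimension $r_i$, such a pool with law $\Lambda_i$ and Palm kernel $G_i$, and an integer $k_i\ge1$.

> **Algorithm 2** (BCC sampler). Given $(m,z)$:
>
> (i) for each $i$, draw independently $\xi_i^1\sim G_i(z_i,\cdot)$ and $\xi_i^2,\dots,\xi_i^{k_i}\sim\Lambda_i$, and let $\xi_i$ be their average;
>
> (ii) draw $m'$ with probability proportional to $\alpha_{m'}\prod_i\xi_i(g_{m'i})$;
>
> (iii) draw independently $z_i'\sim g_{m'i}\xi_i/\xi_i(g_{m'i})$;
>
> (iv) apply $Q$ to $(m',z')$.

We denote by $P$ and $P'$ the kernels defined by Steps (i)–(iii) of Algorithms 2 and 1, respectively.

The average of $k_i$ independent balanced pools is again a balanced pool, with law $\bar\Lambda_i$, say. By symmetry, Step (i) samples its Palm kernel. Hence in stationarity $(M,Z,\xi)$ has law
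$$
\pi(m,z)\prod_{i=1}^N\xi_i(dz_i)\,\bar\Lambda_i(d\xi_i),\tag{3}
$$
and Steps (ii)–(iii) draw $(M,Z)$ from its conditional law given $\xi$.

**The two-point pool.** Let $\mathcal F$ be spanned by two distinct densities $\rho_1,\rho_2$, and put $\Delta=\rho_2-\rho_1$ and $d=\nu(|\Delta|)/2$. Lemma 4 then gives the following rule. If $\Delta(z)=0$, the pool has the single atom $z$. Otherwise, draw $u$ with density $|\Delta|/d$ from the region where $\Delta$ has the sign opposite to that of $\Delta(z)$, and set
$$
\xi\propto|\Delta(u)|\,\delta_z+|\Delta(z)|\,\delta_u.\tag{4}
$$
In a hierarchical model with two disjointly supported priors, this is exactly Carlin & Chib's update.

**Remark.** We measure cost by evaluations of the target. In a hierarchical model with $\mathcal F_i=\operatorname{span}(\rho_{1i},\dots,\rho_{ni})$ and $k_i=1$, one update needs at most $n-1$ new values of each $L_i$, as does the FCC sampler. Generating the pools involves $\mathcal F_i$ only, but for large $r_i$ our construction may need exponentially many auxiliary draws.

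## 4 Theoretical results

### 4.1 Comparison of data-augmentation kernels

We say that $P_1$ *dominates* $P_0$ *in the covariance ordering*, written $P_1\succcurlyeq P_0$, if $\mathcal E_{P_1}(f)\ge\mathcal E_{P_0}(f)$ for all $f\in L^2(\pi)$. This implies $\operatorname{Gap}(P_1)\ge\operatorname{Gap}(P_0)$, and it has the following known consequences.

**Theorem 1** ([16, proof of Theorem 4], [10, Lemma 18]). *Let $P_1\succcurlyeq P_0$ be $\pi$-reversible.*

1. *For all $f\in L^2(\pi)$, $v(f,P_1)\le v(f,P_0)$.*
2. *If $Q$ is $\pi$-reversible and leaves the index unchanged, then $v(h,P_1Q)\le v(h,P_0Q)$ for every function $h$ of the index whose autocovariances are absolutely summable under both chains.*

Any variable $Y$ defined jointly with $(M,Z)\sim\pi$ gives a *data-augmentation kernel* $P_Y$, which draws $Y$ given $(M,Z)$ and then $(M,Z)$ given $Y$. The old and new states are conditionally i.i.d. given $Y$. Hence, as in [9], $P_Y$ is reversible and
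$$
\mathcal E_{P_Y}(f)=\mathbb E\operatorname{Var}\big(f(M,Z)\mid Y\big).\tag{5}
$$
Both of our kernels are of this form. We have $P=P_\xi$, and $P'=P_Y$ with $Y_i=(U_{1i},\dots,U_{ni})$ for $i\in I$ and $Y_i=Z_i$ otherwise.

Under exact refreshment the index is itself a reversible Markov chain, the *index chain*. Its Dirichlet form is (5) restricted to functions of $M$. We write $\gamma$ for the spectral gap of the index chain of the BCC sampler.

For $n=2$, the gap of the index chain of $P_Y$ is $\int w_1w_2/(p_1w_1+p_2w_2)$, where $w_m$ is the density of $Y$ given $M=m$. Suppose that the $Y_i$ are independent given $M$, and let $a_i$ be the Hellinger affinity of the two conditional laws of $Y_i$, so that $\int\sqrt{w_1w_2}=\prod_ia_i$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$
\prod_i a_i^2\le\int\frac{w_1w_2}{p_1w_1+p_2w_2}\le\frac{\prod_i a_i}{2\sqrt{p_1p_2}}.\tag{6}
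$$
By (3), given $M=m$, the pool $\xi_i$ has density $\xi_i(g_{mi})/\nu(g_{mi})$ with respect to $\bar\Lambda_i$. Bounding the geometric mean of $\nu(g_{1i})$ and $\nu(g_{2i})$ by their arithmetic mean, we obtain for the BCC sampler
$$
1-a_i\le\frac{\int\big(\sqrt{\xi(g_{1i})}-\sqrt{\xi(g_{2i})}\big)^2\,\bar\Lambda_i(d\xi)}{\nu(g_{1i})+\nu(g_{2i})}.\tag{7}
$$

### 4.2 The BCC sampler vs. the Gibbs and CC-type samplers

**Theorem 2.** *Consider any target (1), any set $I$ of groups and any pseudo-priors $\psi_{ji}\in\mathcal F_i$. If $k_i\ge n$ for all $i\in I$, then $P\succcurlyeq P'$. In particular, both conclusions of Theorem 1 hold in favour of the BCC sampler.*

The kernel $P$ depends neither on $I$ nor on the pseudo-priors. With $k_i=n$, one sampler therefore competes with all these choices, even if they are made with full knowledge of the target and of the objective function. Domination of the Gibbs update holds already for $k_i=1$.

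*Proof.* Let $Y$ be the augmentation defining $P'$. We generate the pools from $Y$ alone.

For $i\notin I$, apply Step (i) of Algorithm 2 to $Z_i$. For $i\in I$, draw one pool from $G_i(U_{ji},\cdot)$ for each $j=1,\dots,n$, draw $k_i-n$ further pools from $\Lambda_i$, and average. All these draws are conditionally independent given $Y$.

Condition on $(M,Z)=(m,z)$ and let $i\in I$. The pool with $j=m$ has law $G_i(z_i,\cdot)$. By (2) and balance, each pool with $j\ne m$ has law
$$
\int\psi_{ji}(u)\,\nu(du)\,G_i(u,d\xi)=\xi(\psi_{ji})\,\Lambda_i(d\xi)=\Lambda_i(d\xi),
$$
and all the pools are independent. Thus $(M,Z,\xi)$ has law (3). Moreover, $\xi$ is conditionally independent of $(M,Z)$ given $Y$. Hence
$$
\mathbb E\operatorname{Var}(f\mid\xi)\ge\mathbb E\operatorname{Var}(f\mid\xi,Y)=\mathbb E\operatorname{Var}(f\mid Y),
$$
and (5) completes the proof. $\square$

Theorem 2 uses $nr$ points per group. The next result shows that no pool fixed in advance of the target can do with fewer in general.

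**Theorem 3.** *Let $N=1$, let $\nu$ be Lebesgue measure on $[0,r)$, and let $\mathcal F$ be spanned by the indicators of $E_j=[j-1,j)$, $1\le j\le r$. Run Algorithm 2 with $k_1=1$ and an arbitrary pool, not assumed balanced. If $P$ dominates, for every target, every frozen Carlin & Chib kernel with pseudo-priors in $\mathcal F$, then the pool has at least $nr$ atoms with positive probability.*

*Proof.* Take $\pi(m,z)=n^{-1}\mathbf 1_{E_{j_m}}(z)$ and $\psi_m=\mathbf 1_{E_{j_m}}$. Then $M$ is independent of $(U_1,\dots,U_n)$. By domination and (5), $M$ is also independent of $\xi$. In view of (3), the numbers $\xi(E_{j_m})$ coincide $\Lambda$-almost surely. As the $j_m$ are arbitrary, all $\xi(E_j)$ have a common value $t(\xi)$, and $t\Lambda$ is a probability measure.

Now take $j_m=j$ for all $m$. Apply domination to the real and imaginary parts of $e_l(z)=\exp(2\pi\mathrm i lz)$, $l\ge1$. With the convention $0/0=0$, this gives
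$$
\int\frac{|\xi(e_l\mathbf 1_{E_j})|^2}{t(\xi)}\,\Lambda(d\xi)\le\mathbb E\Big|\frac1n\sum_{m=1}^n e_l(U_m)\Big|^2=\frac1n.
$$
The Cesàro averages over $l$ of the numerator converge to $\sum_{z\in E_j}\xi(\{z\})^2$. This sum is at least $t(\xi)^2/s_j$, where $s_j$ is the number of atoms in $E_j$. By Fatou's lemma, $1/s_j$ has mean at most $1/n$ under $t\Lambda$. By Jensen's inequality, $s_j$ has mean at least $n$. Summing over $j$ proves the claim. $\square$

It remains to construct the pools.

**Lemma 4.** *There is a pool that is balanced on $\mathcal F$ and has at most $r$ atoms.*

*Proof.* Choose a basis of $\mathcal F$ with $f_1>0$, $\nu(f_1)=1$ and $\nu(f_j)=0$ for $j\ge2$. If $V\sim f_1\nu$, then $\delta_V/f_1(V)$ is a pool balanced on $f_1$.

Suppose that $\Lambda$ is the law of a pool balanced on $f_1,\dots,f_{j-1}$. The variable $T=\xi(f_j)$ is integrable and centred. If it vanishes almost surely, there is nothing to do. Otherwise put $\tau=\Lambda(T^+)=\Lambda(T^-)$ and $\Lambda^\pm=T^\pm\Lambda/\tau$.

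Draw $\xi\sim\Lambda$ and keep it if $T=0$. If $T>0$ draw $\xi'\sim\Lambda^-$, and if $T<0$ draw $\xi'\sim\Lambda^+$. With $T'=\xi'(f_j)$, replace $\xi$ by
$$
\tilde\xi=\frac{|T'|\,\xi+|T|\,\xi'}{|T|+|T'|}.
$$
This measure is balanced on $f_1,\dots,f_j$. When listed with its positive member first, the pair has the sub-probability law
$$
\tau^{-1}(|T|+|T'|)\,\mathbf 1\{T>0>T'\}\,\Lambda(d\xi)\Lambda(d\xi').\tag{8}
$$
The integral of $\tilde\xi$ against (8) is $\int_{T\ne0}\xi\,d\Lambda$, so the mean measure is still $\nu$. By induction we obtain a balanced pool with at most $2^{r-1}$ atoms.

If $\xi$ has more than $r$ atoms, Gaussian elimination provides, measurably, a nonzero signed measure $\zeta$ on these atoms that annihilates $\mathcal F$. Since $f_1>0$, it takes both signs. Let $t_+,t_->0$ be maximal subject to $\xi\pm t_\pm\zeta\ge0$, and move to $\xi\pm t_\pm\zeta$ with probability $t_\mp/(t_++t_-)$. This preserves the mean and the balance, and removes at least one atom. Repeat until at most $r$ atoms remain. $\square$

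By (8), the Palm kernel is sampled by running the same construction from $V=z$. In each reduction step, the two probabilities are then multiplied by the ratio of the new to the old mass at $z$. The choice $f_1=(\rho_1+\rho_2)/2$ and $f_2=\Delta$ gives (4).

**Remark.** For an infinite or continuous index set, one may draw a second index from a symmetric proposal and run Algorithm 2 on the resulting pair, in the spirit of [14]. Given the unordered pair, the target is a two-component mixture. Our covariance orderings then integrate over the pair, the competitors being restricted to the same pair.

Some such restriction is necessary, by Basu's argument [2]. If a pool were balanced on a boundedly complete family of positive densities $\psi$, then $\int\psi(z)G(z,\cdot)\,\nu(dz)=\Lambda$ would force $G(z,\cdot)=\Lambda$ for almost all $z$. This is impossible for atomless $\nu$, because $z$ is an atom of the pool.

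### 4.3 The BCC sampler vs. the collapsed Gibbs sampler

We next quantify the gain. Consider the following condition on a group $i$.

**(A1)** There are $f_{1i},\dots,f_{ni}\in\mathcal F_i$ and a function $L_i$ such that $g_{mi}=L_if_{mi}$ for all $m$ and $|L_i-1|\le\eta_i<1$.

In a hierarchical model with $\rho_{mi}\in\mathcal F_i$, any likelihood bounded above and away from zero satisfies (A1) after rescaling, with $\eta_i=(\sup L_i-\inf L_i)/(\sup L_i+\inf L_i)$. If $\mathcal F_i$ also contains the products of the $\rho_{mi}$ with some approximation of the likelihood, then $\eta_i$ can be taken to be the relative error of that approximation. The sampler does not need to know which approximation is best.

Set
$$
q_i=\eta_i^2\,\min\Big\{1,\frac{1+\eta_i}{k_i(1-\eta_i)}\Big\}
$$
if group $i$ satisfies (A1), and $q_i=1$ otherwise.

The *randomly collapsed Gibbs sampler* is the following chain on the indices. From $m$, form a set $J$ by including each group $i$ independently with probability $q_i$. Draw $Z_J\sim\pi(dz_J\mid m)$ and then $m'\sim\pi(\cdot\mid Z_J)$. All groups outside $J$ are integrated out exactly, so this chain usually cannot be implemented.

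**Theorem 5.** *The index chain of the exactly refreshed BCC sampler dominates the randomly collapsed Gibbs sampler in the covariance ordering. In particular, $\gamma\ge\prod_i(1-q_i)$. For $N=1$, the convergence rate $1-\gamma$ is at most $q_1$ times that of the Gibbs sampler.*

*Proof.* We first consider one group and drop the subscript $i$. We claim that for every marginal law of $M$ and every function $h$,
$$
\operatorname{Var}\big(\mathbb E[h(M)\mid\xi]\big)\le q\operatorname{Var}\big(\mathbb E[h(M)\mid Z]\big).\tag{9}
$$
Put $\varphi(Z)=\mathbb E[h(M)\mid Z]$. Since $\xi$ is generated from $Z$, we have $\mathbb E[h(M)\mid\xi]=\mathbb E[\varphi(Z)\mid\xi]$. This proves (9) when $q=1$.

Assume (A1). The density of $(M,Z)$ is proportional to $\omega_mf_m(z)L(z)$ for some weights $\omega_m\ge0$. Scale these so that $f=\sum_m\omega_mf_m$ has integral one. Subtract a constant from $h$ so that $f\varphi=\sum_m\omega_mh(m)f_m$ has integral zero. Both functions belong to $\mathcal F$. Therefore $\mu=f\xi$ is a probability measure with $\mu(\varphi)=0$, and the law of $Z$ given $\xi$ is $L\mu/\mu(L)$.

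The bound $|L-1|\le\eta$ implies $|L-(1-\eta^2)|\le\eta L$. Hence
$$
|\mu(L\varphi)|=\big|\mu\big((L-1+\eta^2)\varphi\big)\big|\le\eta\,\mu(L|\varphi|),
$$
and so $\mathbb E[\varphi\mid\xi]^2\le\eta^2\,\mathbb E[\varphi^2\mid\xi]$. It follows that
$$
\operatorname{Var}\big(\mathbb E[\varphi\mid\xi]\big)\le\eta^2\,\mathbb E\varphi^2-(\mathbb E\varphi)^2\le\eta^2\operatorname{Var}(\varphi).
$$

To obtain the dependence on $k$, centre $h$ under the law of $M$ instead, and put $u=L\sum_m\omega_mh(m)f_m$. Then $\nu(u)=0$, and the left side of (9) equals
$$
V_k=\frac1{\nu(Lf)}\int\frac{\xi(u)^2}{\xi(Lf)}\,\bar\Lambda(d\xi).
$$
Every balanced pool has $\xi(Lf)\in[1-\eta,1+\eta]$. Under $\bar\Lambda$, the variable $\xi(u)$ is an average of $k$ i.i.d. centred variables. Thus $V_k\le\frac{1+\eta}{k(1-\eta)}V_1$. Applying the previous bound to both $V_k$ and $V_1$ proves (9).

For general $N$, let $Y_i$ equal $Z_i$ with probability $q_i$ and a dummy symbol otherwise, using independent coins. Put $S_i=(Y_1,\dots,Y_{i-1},\xi_{i+1},\dots,\xi_N)$. The groups are independent given $M$, so conditioning on $S_i$ affects $(M,Z_i,\xi_i)$ only through the marginal law of $M$. By (9),
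$$
\begin{aligned}
\mathbb E\operatorname{Var}(h\mid S_i,\xi_i)&\ge q_i\,\mathbb E\operatorname{Var}(h\mid S_i,Z_i)+(1-q_i)\,\mathbb E\operatorname{Var}(h\mid S_i)\\
&=\mathbb E\operatorname{Var}(h\mid S_i,Y_i).
\end{aligned}
$$
Chaining these inequalities over $i$ gives $\mathbb E\operatorname{Var}(h\mid\xi)\ge\mathbb E\operatorname{Var}(h\mid Y)$, which is the asserted ordering. The bound on $\gamma$ comes from the event $J=\emptyset$, and the last statement follows from (9). $\square$

Under (A1) the refreshment step can be omitted, at a price that does not grow with $N$.

**Proposition 6.** *Suppose that every group satisfies (A1) with $\eta_i\le\eta<1$ and $k_i\ge2$. Then $\operatorname{Gap}(P)\ge\lambda\gamma/5$, where $\lambda=(1-\eta)/(2+2\eta)$.*

*Proof.* For fixed $m$, let $K_{mi}$ be the kernel that draws $\xi_i$ given $z_i$ and then $z_i'$ given $(m,\xi_i)$. Discarding the contribution of $\xi_i^1$ gives
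$$
K_{mi}(z,dz')\ge\frac{k_i-1}{k_i}\,\frac{g_{mi}(z')\,\nu(dz')}{(1+\eta)\,\nu(f_{mi})}\ge\lambda\,\frac{g_{mi}(z')\,\nu(dz')}{\nu(g_{mi})}.
$$
So each $K_{mi}$ has norm at most $1-\lambda$ on centred functions, and the same holds for their tensor product. For $f\in L^2(\pi)$ and $h=\mathbb E[f\mid M]$, we obtain
$$
\mathcal E_P(f)\ge\mathbb E\operatorname{Var}(f\mid\xi,M)\ge\lambda\|f-h\|^2.
$$
By (5), $\mathcal E_P^{1/2}$ is a seminorm bounded by the $L^2$ norm. Therefore
$$
\sqrt{\gamma\operatorname{Var}(h)}\le\mathcal E_P(f)^{1/2}+\|f-h\|\le2\sqrt{\mathcal E_P(f)/\lambda}.
$$
Since $\gamma\le1$, we conclude that $\operatorname{Var}(f)=\operatorname{Var}(h)+\|f-h\|^2\le5\,\mathcal E_P(f)/(\lambda\gamma)$. $\square$

For two models, moments can replace the uniform bound in (A1). The loss is again controlled by a product of two factors, one measuring the separation of the priors and the other the variation of the likelihood.

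**Proposition 7.** *Consider a hierarchical model with $n=2$ and $\rho_{mi}\in\mathcal F_i$. Put $\bar\rho_i=(\rho_{1i}+\rho_{2i})/2$ and $A_i=(\rho_{2i}-\rho_{1i})/(2\bar\rho_i)$, and scale $L_i$ so that $\bar\rho_i(L_i)=1$. Then*
$$
\gamma\ge1-32\sum_{i=1}^N\|A_i\|_{L^4(\bar\rho_i)}^2\,\big\|\sqrt{L_i}-1\big\|_{L^4(\bar\rho_i)}^2 .
$$

*Proof.* Drop the subscript $i$. The measure $\mu=\bar\rho\,\xi$ is a probability measure with $\mu(A)=0$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, inequality (7) bounds $1-a$ by the $\bar\Lambda$-mean of $\mu(AL)^2/\mu(L)$. Write
$$
\mu(AL)=\frac12\iint\big(A(z)-A(z')\big)\big(L(z)-L(z')\big)\,\mu(dz)\mu(dz').
$$
By the Cauchy–Schwarz inequality,
$$
\frac{\mu(AL)^2}{\mu(L)}\le\iint\big(A(z)-A(z')\big)^2\big(\sqrt{L(z)}-\sqrt{L(z')}\big)^2\mu(dz)\mu(dz').
$$
After averaging over $\xi$, both $z$ and $z'$ have law $\bar\rho$. The Cauchy–Schwarz and Minkowski inequalities now give $1-a\le16\|A\|_4^2\|\sqrt L-1\|_4^2$. The claim follows from (6) and $\prod_ia_i^2\ge1-2\sum_i(1-a_i)$. $\square$

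### 4.4 The BCC sampler vs. arbitrary exact samplers

We now show that this product structure is the best possible. Consider a hierarchical model with $n=2$, $\alpha_1=\alpha_2$ and arbitrary atomless priors. Fix $\eta_i\in[0,1/2]$, and let $\mathcal L$ be the class of all measurable likelihoods with $|L_i-1|\le\eta_i$. Put
$$
d_i=\tfrac12\,\nu(|\rho_{2i}-\rho_{1i}|),\qquad D=\sum_{i=1}^Nd_i\eta_i,
$$
and assume $D>0$.

A *sampler with budget $B$* is any randomised procedure of the following kind. It knows the priors and the $\eta_i$, and it receives the state $(m,z)$ together with the values $L_i(z_i)$. It evaluates at most $B$ further values $L_i(u)$, chosen adaptively, and returns a new state. It is *exact* if its kernel $P_L$ leaves the posterior invariant for every $L\in\mathcal L$. Reversibility is not required.

**Theorem 8.** *There is a universal constant $C$ such that, for all $B\ge12N$,*
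$$
\frac1{30}\exp\Big(-\frac{CD^2}B\Big)\le\sup\,\inf_{L\in\mathcal L}\operatorname{Gap}(P_L)\le2\exp\Big(-\frac{D^2}{4B}\Big),
$$
*where the supremum is over all exact samplers with budget $B$. The left inequality is achieved by a frozen BCC sampler.*

*Proof. The left inequality.* Let $\mathcal F_i$ be spanned by $\rho_{1i}$, $\rho_{2i}$ and $|\rho_{2i}-\rho_{1i}|$, and take $k_i=2+\lfloor Bd_i\eta_i/(6D)\rfloor$. The number of evaluations is at most $3\sum_ik_i\le6N+B/2\le B$.

By balance, both a single pool $\xi$ and the measure $\xi=\nu$ satisfy
$$
|\xi(g_{2i})-\xi(g_{1i})|=\big|\xi\big((L_i-1)(\rho_{2i}-\rho_{1i})\big)\big|\le2d_i\eta_i,\qquad\xi(g_{mi})\in[\tfrac12,\tfrac32].
$$
So the variables $W_m=\xi(g_{mi})/\nu(g_{mi})$ have mean one and satisfy $W_m\ge1/3$ and $|W_2-W_1|\le16d_i\eta_i$. For their averages $\bar W_m$ over $k_i$ independent pools,
$$
1-a_i=\tfrac12\,\mathbb E\big(\bar W_2^{1/2}-\bar W_1^{1/2}\big)^2\le\tfrac38\,\mathbb E(\bar W_2-\bar W_1)^2\le\frac{96\,d_i^2\eta_i^2}{k_i}.
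$$
Since $a_i\ge1/3$, we have $-\log a_i\le2(1-a_i)$. Moreover, $\sum_id_i^2\eta_i^2/k_i\le6D^2/B$. Hence (6) gives $\gamma\ge e^{-CD^2/B}$, and Proposition 6 applies with $\lambda=1/6$.

*The right inequality.* Fix an exact sampler. Write $L(z)=\prod_iL_i(z_i)$ and $c_m=\prod_i\rho_{mi}(L_i)$. Start the sampler from index 2, with independent $Z_i\sim\rho_{2i}$. Let $S$ be the event that it returns index 1, and put $F(L)=\mathbb E[L(Z)\mathbf 1_S]$.

The stationary probability of a move from index 2 to index 1 is $F/(c_1+c_2)$. By invariance it is at most $p_1=c_1/(c_1+c_2)$. Testing the spectral gap with the indicator of index 2, we obtain
$$
F\le c_1,\qquad\operatorname{Gap}(P_L)\le F\,(c_1^{-1}+c_2^{-1}).\tag{10}
$$

We now randomise the likelihood. Let $\sigma_i=1$ where $\rho_{2i}>\rho_{1i}$ and $\sigma_i=-1$ elsewhere. Take a finite partition of $\mathsf Z$ on whose cells every $\sigma_i$ is constant. For $b\in[0,1/2]$, let $\mathbb P_b$ assign to each group $i$ and each cell an independent sign $\varepsilon$ with mean $b\sigma_i$. Set $L_i=1+\eta_i\varepsilon$ on that cell. The signs are independent of $Z$.

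Refine the partition along a sequence that separates points. The priors are atomless, so the sums of the squared masses of the cells tend to zero. Hence $c_m\to1$ in $\mathbb P_0$-probability. Since $F$, $c_m$ and $1/c_m$ are bounded, (10) gives
$$
\inf_{L\in\mathcal L}\operatorname{Gap}(P_L)\le2\limsup\mathbb E_0F.\tag{11}
$$

Fix a partition. Let $H$ be the product of $1+b\sigma_i\varepsilon$ over the distinct signs seen by the sampler, including the $N$ initial ones. This is the likelihood ratio of its run under $\mathbb P_b$ and $\mathbb P_0$. By (10),
$$
\mathbb E_0[L(Z)H\mathbf 1_S]=\mathbb E_bF\le\mathbb E_bc_1=\prod_i\big(1+b\eta_i\rho_{1i}(\sigma_i)\big).
$$
Under $\mathbb P_0$, each newly seen sign contributes to $1/H$ a factor with conditional mean $(1-b^2)^{-1}$. For the initial signs,
$$
\mathbb E_0\,\frac{1+\eta_i\varepsilon}{1+b\sigma_i(Z_i)\varepsilon}=\frac{1-b\eta_i\rho_{2i}(\sigma_i)}{1-b^2}.
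$$
Since $\rho_{2i}(\sigma_i)-\rho_{1i}(\sigma_i)=2d_i$, the Cauchy–Schwarz inequality yields
$$
(\mathbb E_0F)^2\le\mathbb E_0[L(Z)H\mathbf 1_S]\;\mathbb E_0[L(Z)/H]\le(1-b^2)^{-(B+N)}e^{-2bD}.
$$
Take $b=D/(B+N)\le1/2$ and use $-\log(1-b^2)\le4b^2/3$. This gives $\mathbb E_0F\le\exp(-D^2/(3(B+N)))$. As $3(B+N)\le4B$, the claim follows from (11). $\square$

Call a family of posterior-reversible kernels $P_L$ a *single-proposal move* if there are Markov kernels $R_1,R_2$, not depending on $L$, such that
$$
P_L\big((m,z),\{3-m\}\times dz'\big)\le R_m(z,dz').
$$
This covers reversible jump moves, Carlin & Chib updates, and Gibbs updates in any centred, non-centred or partially non-centred parametrisation, provided that these are designed without using $L$. No product structure is required of $R_m$.

**Theorem 9.** *In the setting of Theorem 8, let $d_i=d$ and $\eta_i=\eta$ for all $i$. Let $P_L$ be a composition of $\ell$ single-proposal moves and any number of posterior-invariant kernels that leave the index unchanged. Then*
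$$
\inf_{L\in\mathcal L}\operatorname{Gap}(P_L)\le6\ell\exp\big(-Nd\min\{d,\eta^2\}/8\big).
$$

For example, take $d=N^{-1/3}$ and $\eta=N^{-1/6}$ with $N\ge64$. The bound is then $6\ell\exp(-N^{1/3}/8)$, and it also applies to interweaving. By Theorem 8, a frozen BCC sampler with budget $12N$ has a spectral gap bounded below by a universal constant.

*Proof.* We use the random likelihood and the notation of the previous proof. The quantity $F$ of the composition is at most the sum of those of its $\ell$ moves. By (11), it suffices to show that $\mathbb E_0F\le3\exp(-Nd\min\{d,\eta^2\}/8)$ for one move.

Let $\rho_m$ be the product of the $\rho_{mi}$, and put $\mu_1(dz,dz')=\rho_1(dz)R_1(z,dz')$ and $\mu_2(dz,dz')=\rho_2(dz')R_2(z',dz)$. By reversibility,
$$
F\le\int\big(L(z)\mu_1\big)\wedge\big(L(z')\mu_2\big).
$$
Let $T(z)$ count the groups with $\sigma_i(z_i)=1$, and let $t_m=\rho_m(T)$. Then $t_2-t_1=Nd$.

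We have $\mathbb E_0L(z)=1$ for every $z$. By Hoeffding's inequality, each of the regions $\{T(z)>t_1+Nd/4\}$ and $\{T(z')<t_2-Nd/4\}$ therefore contributes at most $e^{-Nd^2/8}$ to $\mathbb E_0F$.

Outside these regions, $z_i$ and $z_i'$ lie in different cells for at least $Nd/2$ groups. There,
$$
\mathbb E_0\sqrt{L(z)L(z')}\le\Big(\frac{1+\sqrt{1-\eta^2}}2\Big)^{Nd/2}\le e^{-Nd\eta^2/8}.
$$
Bounding the minimum by the geometric mean and using $\int\sqrt{d\mu_1\,d\mu_2}\le1$ completes the proof. $\square$

## 5 An illustration: heavily censored lifetimes

The likelihoods used in Section 4.4 are deliberately rough. The following toy model shows an exponential separation for a standard likelihood that violates (A1). It holds even when each group is centred or non-centred after its data have been seen.

Let $N=j^3$ and $\epsilon=1/j$, where $j\to\infty$. The lifetimes $Z_i$ are exponential with rate $1$ in model 1 and rate $1+\epsilon$ in model 2, and the models are equally likely a priori. We observe only which units have failed by time $\epsilon$, and we suppose that $j^2$ of them have. The posterior log-odds are
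$$
j^2\log\frac{1-e^{-(1+\epsilon)\epsilon}}{1-e^{-\epsilon}}-(j^3-j^2)\epsilon^2=o(1),
$$
so $p_1,p_2\to1/2$.

**Centring and non-centring.** Consider a surviving unit. If it is centred, its augmentation is $Z_i$, and by lack of memory
$$
a_i=\frac{2\sqrt{1+\epsilon}}{2+\epsilon}=1-\frac{\epsilon^2}8+o(\epsilon^2).
$$
If it is non-centred, then $Z_i=\phi(M,U_i)$ for some $U_i$ that is a priori independent of $M$. This includes Carlin & Chib's method with the priors as pseudo-priors. For any such representation,
$$
a_i=\frac{\mathbb P\big(\phi(1,U_i)>\epsilon,\ \phi(2,U_i)>\epsilon\big)}{\sqrt{e^{-\epsilon}e^{-(1+\epsilon)\epsilon}}}\le e^{-\epsilon^2/2}.
$$
By (6), every unit-by-unit combination of these augmentations has an index chain with spectral gap at most $\exp\big(-(1/8-o(1))N^{1/3}\big)$.

**The two-point pool.** Now use (4) with $k_i=1$. For a failed unit, the ratio of the two conditional densities of $Z_i$ lies in $[e^{-\epsilon^2},e^{\epsilon^2}]$. The pool is generated from $Z_i$, which can only increase the affinity, so $1-a_i=O(\epsilon^4)$. The failed units together contribute a factor $1-o(1)$ to (6).

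For a survivor, the pool has atoms $x<z_*<y$, where $z_*=\log(1+\epsilon)/\epsilon\to1$. The integrand in (7) vanishes by balance unless $x\le\epsilon$. By (8), the numerator in (7) equals
$$
\frac1d\int_0^\epsilon\Delta(x)\,dx\int_{z_*}^\infty\big(\sqrt{\rho_1}-\sqrt{\rho_2}\big)^2dy.
$$
Here $d\sim\epsilon/e$, the first integral is asymptotic to $\epsilon^2$, and the second is at most $(1+o(1))\epsilon^2/4$. The denominator in (7) tends to 2. Hence $1-a_i\le(e/8+o(1))/N$, and (6) gives
$$
\liminf_{N\to\infty}\gamma\ge e^{-e/4}>\tfrac12 .
$$
With one auxiliary point per unit and no tuning, the index chain thus has a spectral gap above one half for all large $N$.

## 6 Conclusion

For finite mixtures, one need not choose between the Gibbs sampler and the pseudo-prior method, nor among the pseudo-priors in a given finite-dimensional space. A balanced pool dominates all these updates at once. When the likelihoods are bounded above and below, it also partially collapses the latent variables. In the two-model setting of Section 4.4, its worst-case efficiency is optimal up to constants among all exact samplers.

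These results have three limitations. Our costs count evaluations of the target, and we do not know whether balanced pools can be generated in time polynomial in $\dim\mathcal F$. Theorems 8 and 9 impose no smoothness on the likelihoods, and smoothness may allow better rates. For infinite index sets, we compare only updates restricted to the same random finite subset of indices.
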